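# Four-Species Bounds for Diagonal Splittings With Application to Multicomponent Diffusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the projected expansion of the multicomponent diffusion matrix can be accelerated by the choice of its positive diagonal splitting matrix. Given $n\ge4$ species with fixed positive binary diffusion coefficients, let $\rho^*$ be the convergence factor of the best such splitting at the worst composition. Quaternary submixtures yield an explicit lower bound $\rho_4\le\rho^*$. We prove that, whatever the number of species, $\rho^*\le2\rho_4/(1+\rho_4^2)$, and that $\rho^*\le\rho_4+(1-\rho_4)^3/16$ when $\rho_4\ge1/3$. The first upper bound is achieved by a splitting given in closed form. Over all binary coefficients lying within a factor $\nu$ of each other, the largest value of $\rho^*$ is exactly $(\nu-1)/(\nu+3)$. As an application, we consider rigid-sphere gases, and exhibit mixtures for which the usual splitting is arbitrarily slow while the new one is exact at the first step.

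## 1. INTRODUCTION

### 1.1. Diagonal Splittings of the Stefan–Maxwell Matrix

Consider a gas mixture of $n\ge4$ species with positive mole fractions $X_k$ and mass fractions $Y_k$. The binary diffusion coefficients $\mathscr D_{kl}=\mathscr D_{lk}$, $k\ne l$, are positive and do not depend on the composition. The Stefan–Maxwell matrix $\Delta$ is the symmetric matrix defined by

$$\langle\Delta x,x\rangle=\frac12\sum_{k\ne l}w_{kl}(x_k-x_l)^2,\qquad w_{kl}=X_kX_lc_{kl},\qquad c_{kl}=\frac1{\mathscr D_{kl}}. \tag{1.1}$$

Its nullspace is spanned by $U=(1,\dots,1)$. The diffusion matrix $D$ is the generalized inverse of $\Delta$ with range $Y^\perp$ and nullspace $\mathbb RY$.

Giovangigli [9] and Ern and Giovangigli [7] approximate $D$ by the partial sums

$$D_{[i]}=\sum_{j=0}^{i-1}(PT)^jPM^{-1}P^t,\qquad T=I-M^{-1}\Delta, \tag{1.2}$$

where $M=\operatorname{diag}(M_1,\dots,M_n)$ and $P$ projects onto $Y^\perp$ along $\mathbb RU$. They prove convergence when $M_k\ge\Delta_{kk}$ for all $k$, and observe fast convergence for $M_k=\Delta_{kk}/(1-Y_k)$. Theorem 4.4 of [7] gives no estimate of the spectral radius beyond $\rho(PT)<1$.

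In a flow computation, the species are fixed while the composition changes from cell to cell. The limit of what the method can guarantee is therefore

$$\rho^*=\sup_X\ \inf_M\ \rho(PT), \tag{1.3}$$

where $M$ ranges over all positive diagonal matrices and may depend on $X$ in any way.

In this paper, we show that $\rho^*$ is nearly determined by the submixtures with four species. These give a closed-form lower bound $\rho_4$. The value $\rho^*$ is at most $2\rho_4$, and it exceeds $\rho_4$ by at most $1/54$ when $\rho_4\ge1/3$. We also solve the minimax problem for binary coefficients lying within a factor $\nu$. Its value is $(\nu-1)/(\nu+3)$ for every $n\ge4$. Under the restriction $M_k\ge\Delta_{kk}$ of [7], the supremum over $n$ becomes $(\nu-1)/(\nu+1)$.

Optimal diagonal scaling of one given matrix is a classical subject [8], for which efficient algorithms are now available [12, 13]. The problem (1.3) involves, in addition, a supremum over all compositions. The closest earlier results that we know are the Birkhoff–Hopf inequality [2, 11] and a theorem of Einollahzadeh [6] on the nearest diagonal matrix. Both are stated and compared with our results in Section 3.1. Bothe and Druet [3] have studied diffusion laws that are exactly diagonal up to the mass constraint, whereas we estimate the distance from a general mixture to such a law. Four-index inequalities of the kind used below also occur in the theory of Lorentzian matrices [1].

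Section 2 contains the lower bounds. In Section 3, we construct splittings that approach them. Rigid-sphere mixtures are treated in Section 4.

### 1.2. Notation and Preliminaries

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. A matrix of the form (1.1), with any symmetric weights $w_{kl}$, is called a Laplacian. It is positive semidefinite when the weights are nonnegative. A correlation matrix is a positive semidefinite matrix with unit diagonal, that is, a Gram matrix of unit vectors. We repeatedly use the inequality

$$\sqrt{(s+t)(s'+t')}\ge\sqrt{ss'}+\sqrt{tt'},\qquad s,s',t,t'\ge0. \tag{1.4}$$

For a positive diagonal matrix $M$, we denote by $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ the eigenvalues of $M^{-1}\Delta$. The following proposition shows that $\rho(PT)$ gives the exact worst relative error in the entropy production at every truncation order.

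**PROPOSITION 1.1.** *We have $\rho(PT)=\max(|1-\lambda_2|,|1-\lambda_n|)$, and*

$$\max_{0\ne d\in U^\perp}\frac{|\langle(D-D_{[i]})d,d\rangle|}{\langle Dd,d\rangle}=\rho(PT)^i,\qquad i\ge1. \tag{1.5}$$

*Furthermore, for $d\in U^\perp$,*

$$\lambda_2\langle Dd,d\rangle\le\langle M^{-1}d,d\rangle\le\lambda_n\langle Dd,d\rangle,\qquad \langle Dd,d\rangle=\max_{x\notin\mathbb RU}\frac{\langle d,x\rangle^2}{\langle\Delta x,x\rangle}. \tag{1.6}$$

*Proof.* The matrix $T$ is diagonalizable. By [7, Theorem 3.3], the spectrum of $PT$ is that of $T$ with $1$ replaced by $0$, which gives the first assertion.

Let $g_j$ be $M$-orthonormal eigenvectors of $M^{-1}\Delta$, and write $d=\sum_{j\ge2}\delta_jMg_j$. From $P^td=d$, $PTP=PT$, and $\Delta D\Delta=\Delta$, we obtain

$$\langle M^{-1}d,d\rangle=\sum_j\delta_j^2,\qquad\langle Dd,d\rangle=\sum_j\frac{\delta_j^2}{\lambda_j},\qquad\langle D_{[i]}d,d\rangle=\sum_j\delta_j^2\,\frac{1-(1-\lambda_j)^i}{\lambda_j}.$$

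These formulas and the Cauchy–Schwarz inequality yield (1.5) and (1.6). ∎

Minimizing $\rho(PT)$ over the positive multiples of $M$ gives $(\lambda_n-\lambda_2)/(\lambda_n+\lambda_2)$. Hence

$$\rho^*=\frac{K^*-1}{K^*+1},\qquad\text{where}\quad K^*=\sup_X\inf_M\frac{\lambda_n}{\lambda_2}. \tag{1.7}$$

Multiplying $X$ by a constant only rescales $\Delta$, so that we may ignore the normalization $\sum_kX_k=1$.

We also need the duality theorem for the semidefinite relaxation of the maximum cut problem [5, 10].

**PROPOSITION 1.2.** *Among the diagonal matrices $M\succeq\Delta$, there is one of least trace. For this matrix, there exists a correlation matrix $a$ such that $(M-\Delta)a=0$. In particular,*

$$M_k=\sum_{l\ne k}w_{kl}(1-a_{kl}),\qquad 1\le k\le n. \tag{1.8}$$

## 2. LOWER BOUNDS

### 2.1. Four-Species Constants

For each set $\{i,j,k,l\}$ of four distinct species, let $p\ge q\ge r$ denote the three numbers

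$$\sqrt{c_{ij}c_{kl}},\qquad\sqrt{c_{ik}c_{jl}},\qquad\sqrt{c_{il}c_{jk}}$$

in decreasing order. Taking maxima over all such sets, we define

$$K_4=\max\frac{p+q}{q+r},\qquad L=\max\frac p{q+r},\qquad\chi=\max\frac pr,\qquad\rho_4=\frac{K_4-1}{K_4+1}. \tag{2.1}$$

These constants are unchanged when $c_{kl}$ is replaced by $s_ks_lc_{kl}$ with $s_k>0$, and in particular by $w_{kl}$. The condition $L\le1$ is Ptolemy's inequality for the numbers $\sqrt{c_{kl}}$.

**LEMMA 2.1.** *We have*

$$1\le2L\le\chi,\qquad L+\tfrac12\le K_4\le L+1,\qquad\frac{2\chi}{\chi+1}\le K_4.$$

*Moreover, for $(\alpha,\beta)=(L,L)$ and for $(\alpha,\beta)=(K_4,K_4-1)$, we have*

$$\sqrt{w_{ij}w_{kl}}\le\alpha\sqrt{w_{ik}w_{jl}}+\beta\sqrt{w_{il}w_{jk}}\qquad\text{for all distinct }i,j,k,l. \tag{2.2}$$

*Proof.* The first assertions follow from $2r\le q+r\le2p$, from $\frac12\le q/(q+r)\le1$, and from the fact that $(p+q)/(q+r)$ is nonincreasing in $q$.

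In both cases, $p\le\alpha r+\beta q$ by definition, and $\alpha\ge\beta\ge0$. Up to a common factor, the left side of (2.2) is at most $p$ and the right side is at least $\alpha r+\beta q$. ∎

### 2.2. Quaternary Mixtures

The lower bound uses two eigenvectors whose components have the same moduli, a device going back to Forsythe and Straus [8].

**THEOREM 2.2.** *We have $K^*\ge K_4$, that is, $\rho^*\ge\rho_4$.*

*Proof.* Number the species so that $K_4$ is attained by $\{1,2,3,4\}$, with $p=\sqrt{c_{12}c_{34}}$, $q=\sqrt{c_{13}c_{24}}$, and $r=\sqrt{c_{14}c_{23}}$. Take $X_1$ proportional to $(c_{23}c_{24}c_{34})^{1/2}$, and similarly $X_2,X_3,X_4$. With a suitable common factor, we get

$$w_{12}=w_{34}=p,\qquad w_{13}=w_{24}=q,\qquad w_{14}=w_{23}=r.$$

Put $X_k=\varepsilon$ for $k>4$, and let $\Delta^0\preceq\Delta$ be the matrix obtained for $\varepsilon=0$. The vectors

$$f=(1,-1,-1,1,0,\dots,0),\qquad g=(1,1,-1,-1,0,\dots,0)$$

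belong to $U^\perp$ and satisfy $\Delta^0f=2(p+q)f$ and $\Delta^0g=2(q+r)g$. In particular, $\langle\Delta x,x\rangle\ge\frac12(p+q)\langle f,x\rangle^2$ for all $x$. By (1.6),

$$\langle Df,f\rangle\le\frac2{p+q},\qquad\langle Dg,g\rangle\ge\frac{16}{\langle\Delta g,g\rangle}=\frac2{q+r+O(\varepsilon)}.$$

For every diagonal $M$, we have $\langle M^{-1}f,f\rangle=\langle M^{-1}g,g\rangle$. Using (1.6) again, we obtain $\lambda_n/\lambda_2\ge\langle Dg,g\rangle/\langle Df,f\rangle$. This bound does not depend on $M$, and we conclude by letting $\varepsilon\to0$. ∎

### 2.3. Two-Group Mixtures

Let $\nu\ge1$, and divide the species into two groups, each with at least two members. We call *two-group coefficients* those given by $c_{kl}=\nu$ within a group and $c_{kl}=1$ between the groups. A set with two species in each group has $(p,q,r)=(\nu,1,1)$, and all other sets have $p=q=r$. Thus

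$$K_4=\frac{\nu+1}2,\qquad L=\frac\nu2,\qquad\chi=\nu. \tag{2.3}$$

**PROPOSITION 2.3.** *Consider two-group coefficients with $m$ species in each group, in the equimolar state. If $M_k\ge\Delta_{kk}$ for all $k$, then*

$$\rho(PT)\ge1-\frac{2m}{(m-1)\nu+m}.$$

*Proof.* Take $X_k=1$, and let $g$ be equal to $1$ on one group and $-1$ on the other. Then $\Delta g=2mg$, so that $\langle Dg,g\rangle=1$. Since $\Delta_{kk}=(m-1)\nu+m$, the relation (1.6) gives $\lambda_2\le2m/((m-1)\nu+m)$. ∎

## 3. NEARLY OPTIMAL SPLITTINGS

### 3.1. Upper Bounds

We first recall the two closest earlier results.

**THEOREM 3.1 (Birkhoff and Hopf).** *Let $A$ be a square matrix with positive entries, and let $\bar\chi^2=\max A_{ij}A_{kl}/(A_{il}A_{kj})$, the maximum being over all indices. Then every eigenvalue of $A$ other than $\rho(A)$ has modulus at most $\rho(A)(\bar\chi-1)/(\bar\chi+1)$.*

**THEOREM 3.2 (Einollahzadeh).** *A real symmetric matrix of order $n$ with off-diagonal entries in $[-1,1]$ lies within distance $n/2$, in the spectral norm, of a diagonal matrix.*

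Theorem 3.1 applies to $T$ when $M_k>\Delta_{kk}$ for all $k$, and then $\bar\chi\ge\chi$. It cannot give a converse to Theorem 2.2, since $\chi$ is unbounded when $p=q$ and $r\to0$, although $K_4\le2$. Theorem 3.2 gives the upper bound of Theorem 3.5 below to first order in $\nu-1$.

Our main result is the following.

**THEOREM 3.3.** *For any composition, the matrix $M$ of Proposition 1.2 satisfies $\lambda_n\le1$ and*

$$\frac1{\lambda_2}\le\max\left\{2,\ \min\left(L+1,\ \frac{1+\sqrt{(2K_4-1)^2+1}}2\right)\right\}. \tag{3.1}$$

*Consequently, if $K_4\ge2$, that is, if $\rho_4\ge1/3$, then*

$$K_4\le K^*\le K_4+\frac1{8K_4-4},\qquad\rho_4\le\rho^*\le\rho_4+\frac{(1-\rho_4)^3}{16}. \tag{3.2}$$

*Furthermore, if $L\ge1$, then $L+\frac12\le K^*\le L+1$, and both constants are best possible for every $n\ge4$ and every $L\ge1$.*

The matrix in Theorem 3.3 solves a semidefinite program at each composition, and serves only to locate $\rho^*$. The next splitting is explicit, and also covers small values of $\rho_4$. For distinct $i,j,k$, set $t_k^{ij}=c_{ki}c_{kj}/c_{ij}$. Let $t_k^+$ and $t_k^-$ be the largest and smallest of these numbers for fixed $k$, and define

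$$c_{kk}=\frac{2L}\chi\sqrt{t_k^+t_k^-},\qquad M_k=\Delta_{kk}+c_{kk}X_k^2. \tag{3.3}$$

**THEOREM 3.4.** *For any composition, the splitting (3.3) satisfies*

$$\frac1{K_4}\le\frac2{2L+1}\le\lambda_2\le\lambda_n\le\frac{2\chi}{\chi+1}\le\min(K_4,2). \tag{3.4}$$

*In particular, it has $\rho(PT)\le(\chi-1)/(\chi+1)$. After $M$ is multiplied by the constant $1/(2L+1)+\chi/(\chi+1)$, it has $\rho(PT)\le2\rho_4/(1+\rho_4^2)$. Hence*

$$K_4\le K^*\le K_4^2,\qquad\rho_4\le\rho^*\le\frac{2\rho_4}{1+\rho_4^2}. \tag{3.5}$$

We say that the coefficients have *spread at most* $\nu$ if there are numbers $s_k>0$ such that $1\le c_{kl}/(s_ks_l)\le\nu$ for $k\ne l$. This holds, in particular, for $\nu=\max\mathscr D_{kl}/\min\mathscr D_{kl}$.

**THEOREM 3.5.** *For every $n\ge4$ and $\nu\ge1$, the maximum of $\rho^*$ over the coefficients of spread at most $\nu$ is*

$$\frac{\nu-1}{\nu+3},$$

*and it is attained by the two-group coefficients. If the infimum in (1.3) is restricted to $M_k\ge\Delta_{kk}$, then the supremum over these coefficients and over $n$ is $(\nu-1)/(\nu+1)$.*

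We prove these three theorems in turn. The first two proofs use the classical decomposition of an eigenvector into its positive and negative parts. Let $\Delta g=\lambda Mg$ with $\lambda>0$ and $g\ne0$, and write $g=x-y$, where $x,y\ge0$ have disjoint supports. Both vectors are nonzero, since $\langle Mg,U\rangle=0$. Putting

$$\gamma=\sum_{k\ne l}w_{kl}x_ky_l=-\langle\Delta x,y\rangle>0,$$

and taking scalar products of the eigenvalue equation with $x$ and $y$, we get

$$\lambda\langle Mx,x\rangle=\langle\Delta x,x\rangle+\gamma,\qquad\lambda\langle My,y\rangle=\langle\Delta y,y\rangle+\gamma. \tag{3.6}$$

### 3.2. The Splitting of Least Trace

The following lemma passes from four species to an arbitrary number of species.

**LEMMA 3.6.** *Assume that (2.2) holds with $\alpha\ge\beta\ge0$. Let $a$ be a correlation matrix, and let $x,y\ge0$ have disjoint supports. Define $\gamma$ as above, and*

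$$Q_a(x)=\sum_{k\ne l}w_{kl}(1-a_{kl})x_kx_l,\qquad\gamma_a=\sum_{k\ne l}w_{kl}a_{kl}x_ky_l,\qquad\theta=\sqrt{2\alpha^2+2\beta^2}.$$

*Then*

$$\sqrt{Q_a(x)Q_a(y)}\le\theta\gamma+(\alpha-\beta)\gamma_a. \tag{3.7}$$

*Proof.* The right side is nonnegative, because $|\gamma_a|\le\gamma$. We may thus assume that $Q_a(y)>0$. Throughout the proof, $i,j$ range over the support of $x$ and $k,l$ over the support of $y$.

Write $a$ as the Gram matrix of unit vectors $f_1,\dots,f_n\in\mathbb R^n$. Equip $\mathbb R\times\mathbb R^n$ with the Lorentz form $[(u,v),(u',v')]=uu'-\langle v,v'\rangle$, and set

$$\xi_k=y_k(1,f_k),\qquad\eta_i=\sum_kw_{ik}\xi_k=(u_i,v_i).$$

Then $[\xi_k,\xi_l]=y_ky_l(1-a_{kl})$ is nonnegative and vanishes for $k=l$. Since $Q_a(y)>0$, one of these products is positive. Hence $N_i=[\eta_i,\eta_i]^{1/2}$ is positive, and we can write

$$u_i=N_i\cosh\tau_i,\qquad\|v_i\|=N_i\sinh\tau_i,\qquad\tau_i\ge0.$$

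Fix $i\ne j$. The number $[\eta_i,\eta_j]/(N_iN_j)$ lies between $\cosh(\tau_i-\tau_j)$ and $\cosh(\tau_i+\tau_j)$. It is therefore equal to $\cosh2t$ for some $t$ with $0\le t\le(\tau_i+\tau_j)/2$. We first show that

$$w_{ij}Q_a(y)\le N_iN_j\,\phi(t)^2,\qquad\phi(t)=\alpha e^{-t}+\beta e^t. \tag{3.8}$$

Choose vectors $e_0,e_1$ with $[e_0,e_0]=1$, $[e_1,e_1]=-1$, and $[e_0,e_1]=0$, such that

$$\eta_i=N_i(e_0\cosh t+e_1\sinh t),\qquad\eta_j=N_j(e_0\cosh t-e_1\sinh t).$$

These relations determine $e_0$, and also $e_1$ if $t>0$. If $t=0$, then $\eta_i/N_i=\eta_j/N_j$ and any admissible $e_1$ will do. Decompose

$$\xi_k=\tfrac12(b_k+b_k')e_0+\tfrac12(b_k-b_k')e_1+\zeta_k,$$

where $\zeta_k$ is Lorentz-orthogonal to $e_0$ and $e_1$. On this orthogonal complement, $(\zeta,\zeta')=-[\zeta,\zeta']$ is a Euclidean scalar product. Since $\xi_k$ lies on the forward light cone, we have $b_k,b_k'\ge0$. Moreover,

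$$[\xi_k,\xi_l]=\tfrac12(b_kb_l'+b_k'b_l)-(\zeta_k,\zeta_l). \tag{3.9}$$

Identifying the components of $\eta_i$ and $\eta_j$ gives $\sum_kw_{ik}\zeta_k=\sum_kw_{jk}\zeta_k=0$ and

$$\sum_kw_{ik}b_k=N_ie^t,\quad\sum_kw_{ik}b_k'=N_ie^{-t},\quad\sum_kw_{jk}b_k=N_je^{-t},\quad\sum_kw_{jk}b_k'=N_je^t. \tag{3.10}$$

Let $h_{kl}=\sqrt{w_{ik}w_{jl}}$, and consider the symmetric matrix

$$\begin{aligned}H_{kl}&=\bigl(\alpha\min(h_{kl},h_{lk})+\beta\max(h_{kl},h_{lk})\bigr)^2\\&=\beta^2(h_{kl}^2+h_{lk}^2)+2\alpha\beta\,h_{kl}h_{lk}+(\alpha^2-\beta^2)\min(h_{kl}^2,h_{lk}^2).\end{aligned}$$

Applying (2.2) with $k,l$ in either order, we get $w_{ij}w_{kl}\le H_{kl}$ for $k\ne l$.

We claim that $\sum_{k,l}H_{kl}(\zeta_k,\zeta_l)\ge0$. The first of the three terms of $H$ contributes zero, since $\sum_kw_{ik}\zeta_k=0$. The second is positive semidefinite, since $h_{kl}h_{lk}=\sqrt{w_{ik}w_{jk}}\sqrt{w_{il}w_{jl}}$. So is the third, since

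$$\min(h_{kl}^2,h_{lk}^2)=w_{jk}w_{jl}\min\left(\frac{w_{ik}}{w_{jk}},\frac{w_{il}}{w_{jl}}\right)$$

and $\min(s,s')$ is a positive semidefinite kernel on $(0,\infty)$. This proves the claim.

Using (3.9), the symmetry of $H$, and $\alpha\ge\beta$, we now obtain

$$w_{ij}Q_a(y)\le\sum_{k,l}H_{kl}[\xi_k,\xi_l]\le\sum_{k,l}H_{kl}b_k'b_l\le\sum_{k,l}(\alpha h_{kl}+\beta h_{lk})^2b_k'b_l.$$

By (3.10), we have $\sum h_{kl}^2b_k'b_l=N_iN_je^{-2t}$ and $\sum h_{lk}^2b_k'b_l=N_iN_je^{2t}$. The triangle inequality in the $\ell^2$ space with weights $b_k'b_l$ then yields (3.8).

It remains to bound the right side of (3.8) by a product. We have $\phi(t)=(\alpha+\beta)\cosh t-(\alpha-\beta)\sinh t$, and we introduce

$$\psi(t)=\theta\cosh t-(\alpha-\beta)\sinh t.$$

Then $\psi\ge\phi$, and the minimum of $\psi$ is $(\theta^2-(\alpha-\beta)^2)^{1/2}=\alpha+\beta=\phi(0)$. The function $\phi$ is convex, and $\psi$ is log-convex as a positive combination of exponentials. With $\bar\tau=(\tau_i+\tau_j)/2$, it follows that

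$$\phi(t)\le\max\bigl(\phi(0),\phi(\bar\tau)\bigr)\le\psi(\bar\tau)\le\sqrt{\psi(\tau_i)\psi(\tau_j)}.$$

Hence $w_{ij}Q_a(y)\le\ell_i\ell_j$ for all $i\ne j$, where $\ell_i=N_i\psi(\tau_i)=\theta u_i-(\alpha-\beta)\|v_i\|>0$. We multiply by $(1-a_{ij})x_ix_j$ and sum. Since $a$ is positive semidefinite, this gives

$$Q_a(x)Q_a(y)\le\sum_{i,j}(1-a_{ij})\ell_ix_i\,\ell_jx_j\le\Bigl(\sum_i\ell_ix_i\Bigr)^2.$$

Finally, $\sum_ix_iu_i=\gamma$ and $-\sum_ix_i\|v_i\|\le\sum_ix_i\langle f_i,v_i\rangle=\gamma_a$, which proves (3.7). ∎

*Proof of Theorem 3.3.* Let $M$ and $a$ be given by Proposition 1.2. Since $M\succeq\Delta$, we have $M_k\ge\Delta_{kk}>0$ and $\lambda_n\le1$. Put $\mu=1/\lambda_2$. To prove (3.1), we may assume that $\mu\ge2$.

Let $\Delta_a$ be the Laplacian with weights $w_{kl}(1-a_{kl})$. By (1.8), its diagonal is $M$, so that $Q_a(x)=\langle(M-\Delta_a)x,x\rangle$. The Laplacian $G=\mu\Delta-\Delta_a$ has the nonnegative weights $w_{kl}(\mu-1+a_{kl})$, and is therefore positive semidefinite. For an eigenvector $g=x-y$ associated with $\lambda_2$, the relations (3.6) become

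$$Q_a(x)=\langle Gx,x\rangle+\mu\gamma,\qquad Q_a(y)=\langle Gy,y\rangle+\mu\gamma.$$

From (1.4) and the Cauchy–Schwarz inequality for $G$, we deduce that

$$\sqrt{Q_a(x)Q_a(y)}\ge-\langle Gx,y\rangle+\mu\gamma=(2\mu-1)\gamma+\gamma_a. \tag{3.11}$$

We now compare (3.11) with (3.7). For $(\alpha,\beta)=(K_4,K_4-1)$, the terms $\gamma_a$ cancel, and we get $2\mu-1\le\sqrt{(2K_4-1)^2+1}$. For $(\alpha,\beta)=(L,L)$, we use $\gamma_a\ge-\gamma$ and get $2\mu-2\le2L$. This proves (3.1).

Assume that $K_4\ge2$. The bounds on $K^*$ in (3.2) follow from Theorem 2.2, from (3.1), and from $\sqrt{s^2+1}\le s+1/(2s)$. Since $8K_4-4\ge4(K_4+1)$, we also have

$$\rho^*-\rho_4\le\frac{2(K^*-K_4)}{(K_4+1)^2}\le\frac1{2(K_4+1)^3}=\frac{(1-\rho_4)^3}{16}.$$

For $L\ge1$, the bounds $L+\frac12\le K^*\le L+1$ follow from Lemma 2.1, Theorem 2.2, and (3.1). The lower one is attained by the two-group coefficients with $\nu=2L$. This results from (2.3) and Theorem 3.5, whose proof does not use the present theorem.

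For the upper one, prescribe $L\ge1$ and $0<\varepsilon<1$, and take

$$c_{12}=c_{34}=L(1+\varepsilon),\qquad c_{13}=c_{24}=1,\qquad c_{14}=c_{23}=\varepsilon.$$

Put $c_{jk}=c_{j4}$ for $j\le3$ and $k>4$, and $c_{kl}=\delta$ for $4\le k<l$, with $\delta>0$ small. A four-element set with exactly one index $\ge4$ has $(p,q,r)=(L(1+\varepsilon),1,\varepsilon)$. Every other set has $p=q$, and hence $p/(q+r)\le1$. The constant in (2.1) is thus the prescribed $L$, while $K^*\ge K_4\ge L+1/(1+\varepsilon)$. ∎

### 3.3. An Explicit Splitting

The numbers $c_{kk}$ in (3.3) are chosen so that the four-index inequalities persist when an index is repeated.

**LEMMA 3.7.** *With $c_{kk}$ given by (3.3), the inequalities*

$$\sqrt{c_{ij}c_{kl}}\le L\bigl(\sqrt{c_{ik}c_{jl}}+\sqrt{c_{il}c_{jk}}\bigr),\qquad c_{ik}c_{jl}\le\chi^2c_{ij}c_{kl} \tag{3.12}$$

*hold whenever $\{i,j\}\cap\{k,l\}=\emptyset$, including the cases $i=j$ and $k=l$.*

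*Proof.* Put $\Lambda=2L\ge1$. For four distinct indices, (3.12) holds by definition, and it implies that

$$c_{ij}c_{kl}\le\Lambda^2\max(c_{ik}c_{jl},\,c_{il}c_{jk}). \tag{3.13}$$

The remaining cases amount to

$$\chi^{-2}t_k^{ij}\le c_{kk}\le\Lambda^2t_k^{ij},\qquad\chi^{-2}c_{ik}^2\le c_{ii}c_{kk}\le\Lambda^2c_{ik}^2, \tag{3.14}$$

for distinct $i,j,k$.

By (3.3), the first pair of inequalities in (3.14) is equivalent to $t_k^+\le\Lambda^2\chi^2t_k^-$. For distinct $i,k,l,m$, we have

$$\frac{t_k^{im}}{t_k^{lm}}=\frac{c_{ki}c_{lm}}{c_{kl}c_{im}}\le\chi^2,$$

which settles the case of two pairs with a common index. If $\{i,j\}$ and $\{l,m\}$ are disjoint, then (3.13) gives $t_k^{im}\le\Lambda^2t_k^{lm}$, after exchanging $l$ and $m$ if necessary. Therefore $t_k^{ij}\le\chi^2t_k^{im}\le\Lambda^2\chi^2t_k^{lm}$.

For the second pair, fix $i\ne k$ and a pair $\{l,m\}$ not containing $i$. If this pair contains $k$, say $m=k$, then $t_i^{lm}t_k^{il}=c_{ik}^2$. Otherwise,

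$$t_i^{lm}t_k^{il}=c_{ik}^2\,\frac{c_{im}c_{kl}}{c_{ik}c_{lm}},$$

and the last fraction lies in $[\Lambda^{-2},\chi^2]$ after exchanging $l$ and $m$ if necessary. Choosing $\{l,m\}$ so that $t_i^{lm}$ is largest, and then smallest, we obtain

$$t_i^+t_k^-\le\chi^2c_{ik}^2,\qquad t_i^-t_k^+\ge\Lambda^{-2}c_{ik}^2.$$

The same inequalities hold with $i$ and $k$ exchanged. Since $c_{ii}c_{kk}=(\Lambda/\chi)^2\bigl(t_i^+t_k^-\cdot t_i^-t_k^+\bigr)^{1/2}$, this proves (3.14). ∎

*Proof of Theorem 3.4.* Set $w_{kk}=c_{kk}X_k^2$ and $Q(x)=\sum_{k,l}w_{kl}x_kx_l$, with the diagonal terms included. Then $\langle Mx,x\rangle=Q(x)+\langle\Delta x,x\rangle$, and (3.12) also holds for the $w_{kl}$.

Let $g=x-y$ be an eigenvector associated with an eigenvalue $\lambda>0$. Consider the $\ell^2$ space of quadruples $(i,j,k,l)$ with weights $x_ix_jy_ky_l$. In this space, $\sqrt{w_{ij}w_{kl}}$ has norm $\sqrt{Q(x)Q(y)}$, whereas $\sqrt{w_{ik}w_{jl}}$ and $\sqrt{w_{il}w_{jk}}$ both have norm $\gamma$. Hence (3.12) gives

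$$\gamma/\chi\le\sqrt{Q(x)Q(y)}\le2L\gamma.$$

The Cauchy–Schwarz inequality for $\Delta$ gives $\langle\Delta x,x\rangle\langle\Delta y,y\rangle\ge\gamma^2$. In addition, (3.6) reads

$$\lambda Q(x)+(\lambda-1)\langle\Delta x,x\rangle=\gamma=\lambda Q(y)+(\lambda-1)\langle\Delta y,y\rangle.$$

If $\lambda\le1$, we move the terms containing $\Delta$ to the side of $\gamma$ and apply (1.4). This yields $2L\lambda\gamma\ge(1-\lambda)\gamma+\gamma$, that is, $\lambda\ge2/(2L+1)$. If $\lambda\ge1$, then (1.4) yields $\gamma\ge\lambda\gamma/\chi+(\lambda-1)\gamma$, that is, $\lambda\le2\chi/(\chi+1)$. Together with Lemma 2.1, this proves (3.4).

The first bound on $\rho(PT)$ follows from $2L\le\chi$. The constant in the statement is the midpoint of the interval $[2/(2L+1),\,2\chi/(\chi+1)]$, whose endpoints have ratio at most $K_4^2$. After rescaling, we thus have $\rho(PT)\le(K_4^2-1)/(K_4^2+1)=2\rho_4/(1+\rho_4^2)$. Theorem 2.2 then completes (3.5). ∎

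**REMARK 3.8.** The numbers $1/c_{kk}$ act as fictitious self-diffusion coefficients. They cost $O(n^4)$ operations, but they do not depend on the composition and can be tabulated with the $\mathscr D_{kl}$. Once $\Delta$ is known, (3.3) costs $O(n)$ operations per cell.

**REMARK 3.9.** A rescaled splitting may violate $M_k\ge\Delta_{kk}$. However, $\lambda_n<2$ means that $2M-\Delta$ is positive definite, so that [7, Theorem 3.6] still applies. Each $D_{[i]}$ thus remains symmetric, conserves mass, and is positive definite on $U^\perp$.

### 3.4. Coefficients of Bounded Spread

The next proof adapts the argument of Einollahzadeh [6], which combines duality with the Schur product theorem.

*Proof of Theorem 3.5.* Put $K=(\nu+1)/2$ and $z_k=s_kX_k$, so that $w_{kl}=z_kz_l\hat c_{kl}$ with $1\le\hat c_{kl}\le\nu$. Let $F=K\Delta+\nu\,zz^t$. We claim that there exists a diagonal matrix $M$ such that

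$$\Delta\preceq M\preceq F. \tag{3.15}$$

We first show that $\operatorname{tr}(\Delta A)\le\operatorname{tr}(FB)$ for all positive semidefinite matrices $A,B$ with the same diagonal. Write $A_{kl}=u_ku_la_{kl}$ and $B_{kl}=u_ku_lb_{kl}$, where $u\ge0$ and $a,b$ are correlation matrices, and put $v_k=z_ku_k$. Then

$$\operatorname{tr}(\Delta A)=\langle\Delta u,u\rangle+\sum_{k\ne l}v_kv_l\hat c_{kl}(1-a_{kl}), \tag{3.16}$$

and similarly for $B$.

For $s,t\in[-1,1]$ and $c\in[1,\nu]$, we have

$$c\,[(1-s)-K(1-t)]\le\nu t-Ks-(K-1)st. \tag{3.17}$$

Indeed, the right side minus the left side is affine in $c$. It equals $(K-1)(1-s)(1+t)$ for $c=1$, and $(K-1)(1-t)(\nu+s)$ for $c=\nu$.

The right side of (3.17) vanishes for $s=t=1$, so that diagonal terms may be included when summing it. From (3.16), (3.17), and $K\ge1$, we obtain

$$\operatorname{tr}(\Delta A)-K\operatorname{tr}(\Delta B)\le\nu\langle bv,v\rangle-K\langle av,v\rangle-(K-1)\langle(a\circ b)v,v\rangle\le\nu\langle Bz,z\rangle,$$

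because the entrywise product $a\circ b$ is positive semidefinite. This is the desired trace inequality.

Now let $\varepsilon>0$. Suppose that no diagonal $M$ makes both $M-\Delta+\varepsilon I$ and $F-M+\varepsilon I$ positive definite. We separate this affine family of pairs from the open cone of positive definite pairs. This gives positive semidefinite matrices $A,B$, not both zero, such that

$$\operatorname{tr}\bigl((M-\Delta+\varepsilon I)A\bigr)+\operatorname{tr}\bigl((F-M+\varepsilon I)B\bigr)\le0\qquad\text{for all diagonal }M.$$

Then $A$ and $B$ have the same diagonal and $\operatorname{tr}(FB)<\operatorname{tr}(\Delta A)$, a contradiction. A suitable $M$ therefore exists for each $\varepsilon$. These matrices remain bounded as $\varepsilon\to0$, and any limit point satisfies (3.15).

By (3.15), we have $M_k\ge\Delta_{kk}>0$ and $\lambda_n\le1$. Moreover, $\langle Mx,x\rangle\le K\langle\Delta x,x\rangle$ on the hyperplane $z^\perp$, so that $\lambda_2\ge1/K$ by the Courant–Fischer theorem. Thus $K^*\le K$, that is, $\rho^*\le(\nu-1)/(\nu+3)$. Equality holds for the two-group coefficients, by (2.3) and Theorem 2.2.

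Finally, the same $M$, without rescaling, satisfies $M_k\ge\Delta_{kk}$ and gives $\rho(PT)\le1-1/K=(\nu-1)/(\nu+1)$. Letting $m\to\infty$ in Proposition 2.3 shows that this value cannot be lowered. ∎

**REMARK 3.10.** Since $\chi\le\nu$, the explicit splitting (3.3) also guarantees the restricted minimax value $(\nu-1)/(\nu+1)$.

**REMARK 3.11.** We know of no coefficients for which $K^*>K_4$. Whether $K^*=K_4$ always holds is not settled here.

## 4. APPLICATION TO MULTICOMPONENT DIFFUSION

### 4.1. Rigid-Sphere Mixtures

For rigid spheres with diameters $\sigma_k$ and masses $m_k$, the first Chapman–Enskog approximation [4] gives

$$c_{kl}=C\,(\sigma_k+\sigma_l)^2\left(\frac{m_km_l}{m_k+m_l}\right)^{1/2}, \tag{4.1}$$

where $C$ depends only on temperature and pressure. We put $h(t)=(t+1)/(2\sqrt t)$.

**PROPOSITION 4.1.** *Assume (4.1), and let $R$ and $S$ be the largest mass ratio and the largest diameter ratio. Then*

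$$\rho^*\le\frac{\nu-1}{\nu+3},\qquad\nu=h(S)^2h(R)^{1/2}.$$

*Equality holds if all diameters are equal and each of the two extreme masses is shared by at least two species.*

*Proof.* Up to a factor of the form $s_ks_l$, the coefficient $c_{kl}$ equals $h(\sigma_k/\sigma_l)^2h(m_k/m_l)^{-1/2}$. This number lies between $h(R)^{-1/2}$ and $h(S)^2$, so that Theorem 3.5 applies. In the equality case, two lightest and two heaviest species give $(p,q,r)$ proportional to $(\nu,1,1)$, and we use Theorem 2.2. ∎

For instance, take equal diameters and $R=150$, which is about the mass ratio of $\mathrm{As}_2$ to $\mathrm H$ in the mixture of [7]. Then $\nu\approx2.48$. The best convergence factor that can be guaranteed over all such mixtures and compositions is about $0.27$. Under the restriction $M_k\ge\Delta_{kk}$, and for arbitrarily many species, it is about $0.43$.

### 4.2. The Mass-Fraction Splitting

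We finally show that the splitting used in the experiments of [7] admits no bound like (3.5).

**PROPOSITION 4.2.** *Assume (4.1) with equal diameters, $m_1=R>1$, and $m_2=\dots=m_n=1$. Then the splitting (3.3) gives $D_{[1]}=D$ at every composition. On the other hand, there is a composition at which the splitting $M_k=\Delta_{kk}/(1-Y_k)$ has*

$$\rho(PT)\ge1-\frac4{\sqrt R}.$$

*Proof.* The coefficients have the form $c_{kl}=s_ks_l$, so that $\chi=1$. Theorem 3.4 then gives $\rho(PT)=0$ for (3.3). By (1.5), the symmetric matrices $D_{[1]}$ and $D$ define the same quadratic form on $U^\perp$. Both annihilate $Y$, and hence they are equal.

For the second splitting, take $X_1=\varepsilon=1/(1+\sqrt R)$ and $X_k=(1-\varepsilon)/(n-1)$ for $k\ge2$. Then $T_{11}=Y_1=1-\varepsilon$. The entries $T_{k1}$, $k\ge2$, have a common value $\tau>0$. Since $c_{12}/c_{23}=(2R/(R+1))^{1/2}<\sqrt2$, we have

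$$\tau\le\frac{w_{21}}{\Delta_{22}}\le\sqrt2\,\frac{n-1}{n-2}\,\frac\varepsilon{1-\varepsilon}\le\frac3{\sqrt R}.$$

With $e=(1,0,\dots,0)$, we have $TU=U$ and $Te=(1-\varepsilon-\tau)e+\tau U$. Thus $1-\varepsilon-\tau$ is an eigenvalue of $T$ different from $1$, and it is at least $1-4/\sqrt R$. ∎

**REMARK 4.3.** Proposition 4.2 concerns the worst driving force at an unfavorable composition. It does not conflict with the small Frobenius errors reported in [7] for an equimolar state. Likewise, our lower bounds concern the expansion (1.2) with a diagonal matrix $M$. They do not apply to conjugate-gradient methods or to nondiagonal splittings.
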